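# A Short Proof of Solution Optimality for A\* with Admissible Dynamic Heuristics

Claude

*Autonomous unpublished manuscript*

## Abstract

A dynamic heuristic may change its estimates while a search is running. Christen, Pommerening, Büchner, and Helmert proved that their algorithm DYN-A\* returns only optimal solutions if these estimates are always admissible. We give a shorter proof under the same assumptions. It selects the last state on a path that has been reached cheaply enough, selects the most recent open list entry for that state, and shows that this entry cannot have been popped. The same lemma gives a short proof of their second result: with re-evaluation, a monotonic and consistent dynamic heuristic never causes reopening. Like the original theorems, ours do not assert termination.

## Introduction

Several optimal planners run A\* with a heuristic that learns from the search, for example by propagating landmarks (Karpas and Domshlak 2009) or by refining abstractions (Eifler and Fickert 2018; Franco and Torralba 2019). The classic analysis of A\* (Hart, Nilsson, and Raphael 1968) assumes a fixed heuristic. Koyfman et al. (2024) allow a changing one, under a condition that refers to the behavior of the search.

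Christen et al. (2025) remove this dependence. Their main result (Theorem 5 in the extended version) says that DYN-A\* returns optimal solutions whenever the heuristic is admissible for all reachable information. The difficulty lies in the open list. It can hold several entries for one state, both the $g$-value and the $h$-value of an entry can be outdated, and a popped state can be discarded or re-inserted instead of expanded. Their proof, the only one we know for this algorithm, introduces *settled* states, proves a continuation lemma by following a state through its re-insertions, and derives from it a second lemma that bounds $f$-values. Their result on reopening (Theorem 7) has a separate, longer proof.

We replace these arguments by one lemma with a two-paragraph proof. The lemma bounds the least $f$-value on the open list in terms of an arbitrary path, as Dechter and Pearl (1985) do for best-first search without changing estimates. Looking at the last state on the path with a good $g$-value is a form of the backward argument for label-correcting algorithms (Bertsekas 2005, Section 2.3). What we add is the choice of the *most recent* entry for this state, which reduces duplicates and re-evaluations to the inspection of a single pop.

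Applying the lemma to an optimal solution gives optimality for admissible heuristics. Applying it to an optimal path to an expanded state gives the result on reopening. We use the definitions of Christen et al., but none of their results.

## Transition Systems

A *transition system* has a finite set of states, an initial state $s_0$, a set of goal states, and finitely many transitions $\langle s,\ell,s'\rangle$, whose labels have real costs $c(\ell)\ge 0$. The cost $c(\pi)$ of a path $\pi$ is the sum of its label costs. A *solution* is a path from $s_0$ to a goal state, and the system is *solvable* if one exists. We write $g^*(s)$ for the least cost of a path from $s_0$ to $s$, and $h^*(s)$ for the least cost of a path from $s$ to a goal state. Either is $\infty$ if there is no such path.

**Running Example.** Take the initial state $A$, the goal state $D$, and transitions $A\to B$ and $B\to C$ of cost 1, and $A\to C$ and $C\to D$ of cost 3. The optimal solution visits $A,B,C,D$ and costs 5.

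## Dynamic Heuristics

An *information source* provides an initial information object and two operations, $\mathrm{update}(\mathit{info},t)$ for transitions $t$ and $\mathrm{refine}(\mathit{info},s)$ for states $s$. An object is *reachable* if it arises from the initial one by finitely many operations, where each refined state and each origin of an updated transition is $s_0$ or the target of a previously updated transition.

**Definition 1.** A *dynamic heuristic* assigns a value $h(s,\mathit{info})\in\mathbb R_{\ge0}\cup\{\infty\}$ to each state and information object. It is

- *DYN-admissible* if $h(s,\mathit{info})\le h^*(s)$,
- *DYN-consistent* if $h(s,\mathit{info})\le c(\ell)+h(s',\mathit{info})$ for each transition $\langle s,\ell,s'\rangle$, and
- *DYN-monotonic* if no update or refinement of $\mathit{info}$ lowers $h(s,\mathit{info})$,

in each case for all states $s$ and all reachable $\mathit{info}$.

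In our example, let all estimates be 0, except that the estimate of $C$ becomes 3 after an update along $B\to C$. This heuristic is DYN-admissible.

## Dynamic A\*

Algorithm 1 is DYN-A\*. We store $g$-values and parent pointers explicitly and write $g(s)=\infty$ for unknown states, which merges the original cases for first and cheaper paths. The *$f$-value* of an entry $\langle s,\gamma,\eta\rangle$ is $\gamma+\eta$, and ties between entries are broken arbitrarily.

**Algorithm 1:** DYN-A\* with the flag *re-eval*.

```
 1  info ← initial information;  open ← empty;  closed ← ∅
 2  g(s0) ← 0;  parent(s0) ← ⊥;  g(s) ← ∞ for all s ≠ s0
 3  if h(s0,info) < ∞ then insert ⟨s0, 0, h(s0,info)⟩ into open
 4  while open is not empty do
 5      pop an entry ⟨s,γ,η⟩ with minimal γ + η from open
 6      if s ∈ closed then continue                    ▷ discard
 7      info ← refine(info, s)
 8      if re-eval and η < h(s,info) then              ▷ re-evaluate
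 9          if h(s,info) < ∞ then insert ⟨s, g(s), h(s,info)⟩ into open
10          continue
11      closed ← closed ∪ {s}                          ▷ expand
12      if s is a goal state then return the parent path to s
13      for each transition t = ⟨s,ℓ,s'⟩ do
14          info ← update(info, t)
15          if g(s) + c(ℓ) < g(s') then
16              g(s') ← g(s) + c(ℓ);  parent(s') ← t
17              if h(s',info) < ∞ then
18                  closed ← closed \ {s'}
19                  insert ⟨s', g(s'), h(s',info)⟩ into open
20  return unsolvable
```

Each pop *discards* an entry, *re-evaluates* its state, or *expands* its state. A state is *reopened* if line 18 removes it from *closed*. Only known states are popped, so $\mathit{info}$ is always reachable. Three further facts can be read off the code.

- **(F1)** No $g$-value ever increases. An entry for $s$ records $g(s)$ and a finite heuristic value of $s$ at the time of insertion.
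- **(F2)** Whenever $g(s)$ is assigned a finite value or $s$ is re-evaluated, a heuristic value of $s$ is computed. If it is finite, an entry for $s$ is inserted.
- **(F3)** When an entry for $s$ is inserted, $s$ is not closed (lines 1, 6, and 18). It can become closed only after a later pop of an entry for $s$.

**Parent Pointers.** As usual, the parent path to $s$ costs at most $g(s)$. Indeed, a pointer $\langle p,\ell,s\rangle$ satisfies $g(p)+c(\ell)\le g(s)$: equality holds when it is set, $g(p)$ can only fall, and $g(s)$ changes only together with the pointer. Summing along the path gives the bound. The pointers do lead back to $s_0$, because either $g(p)<g(s)$, or the two values are equal and $p$ received its value earlier than $s$.[^1]

[^1]: The merge rule of Christen et al. also overwrites the pointer when the two sides in line 15 are equal. A zero-cost self-loop can then make the pointers cyclic, so we state the usual strict rule. Pointers affect only line 12, and the cost bound holds under either rule whenever a path is returned. All results below therefore hold for both rules.

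### Optimality of Solutions

The following lemma assumes neither that the path is optimal nor that the heuristic is admissible.

**Lemma 1.** *Consider a path through states $s_0,\dots,s_n$, let $c_k$ be the cost of its first $k$ transitions, and let $M<\infty$. Suppose that at some test of the loop condition in line 4,*

*(a) $s_n$ has not yet been expanded, and*

*(b) $c_k+\eta\le M$ for every $k$ and every heuristic value $\eta$ computed for $s_k$ so far.*

*Then open contains an entry with $f$-value at most $M$.*

*Proof.* Let $k$ be the largest index with $g(s_k)\le c_k$. It exists because $g(s_0)=0$. By (b) and (F2), every finite assignment to $g(s_k)$ and every re-evaluation of $s_k$ has inserted an entry for $s_k$. Let $e$ be the entry most recently inserted for $s_k$. Then $g(s_k)$ has not changed since that insertion, so $e=\langle s_k,g(s_k),\eta\rangle$ has $f$-value at most $c_k+\eta\le M$.

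Suppose that $e$ is no longer on *open*, and consider the first pop of any entry for $s_k$ after $e$ was inserted. This pop is not a discard, by (F3). It is not a re-evaluation, which would have inserted a more recent entry. So it expands $s_k$. Hence $k<n$ by (a), and lines 15–16 ensured
$$g(s_{k+1})\le g(s_k)+(c_{k+1}-c_k)\le c_{k+1}.$$
By (F1) this bound still holds, contradicting the choice of $k$. ∎

The main theorem is the case where the path is an optimal solution.

**Theorem 1.** *Let DYN-A\* use a DYN-admissible heuristic, with or without re-evaluation. Then every solution it returns is optimal, and it never returns "unsolvable" for a solvable transition system.*

*Proof.* We may assume that there is an optimal solution $\pi$. Apply Lemma 1 to $\pi$ with $M=c(\pi)$. At every test in line 4, condition (a) holds because expanding a goal state ends the search, and (b) holds because $c_k+\eta\le c_k+h^*(s_k)\le M$. So *open* is never found empty, and every popped entry has $f$-value at most $M$. A solution returned after popping $\langle s,\gamma,\eta\rangle$ therefore costs at most $g(s)\le\gamma\le\gamma+\eta\le M$. ∎

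In our example, expanding $A$ and $B$ leaves $\langle C,3,0\rangle$ and $\langle C,2,3\rangle$ on *open*. For the optimal solution, the lemma selects the second entry as $e$, but the first is popped next, although both of its values are outdated. With re-evaluation, this pop inserts a new entry for $C$, which becomes $e$. Without it, $C$ is expanded with its current $g$-value 2, and $k$ advances to $D$. The proof never needs to know which entry for $C$ was popped.

Another familiar way to analyze A\* uses the invariant that known states off the open list have all their outgoing transitions relaxed (e.g., Dellin and Srinivasa 2016, Invariants 1 and 2). To use it for DYN-A\*, one must exempt pruned states, add an invariant saying that an entry with the current $g$-value survives, verify both for each branch of the loop, and then argue along the path. In Lemma 1, the largest index takes the place of the argument along the path, and the most recent entry takes the place of these invariants.

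Termination is a separate matter, here as in the work of Christen et al., and it does not follow from DYN-admissibility. If the only transition leads from $s_0$ to a goal state at cost 1, and the estimate of $s_0$ after $m$ refinements is $1-2^{-m}$, then $s_0$ is re-evaluated forever.

### Reopening

Condition (a) also holds just before a state is expanded for the first time. This gives the second theorem of Christen et al., which does not require admissibility.

**Theorem 2.** *Let DYN-A\* use re-evaluation and a DYN-monotonic, DYN-consistent heuristic. Then every state $u$ has $g(u)=g^*(u)$ when it is expanded, and no state is reopened.*

*Proof.* Consider the iteration that first expands $u$. Let $\langle u,\gamma,\eta\rangle$ be the popped entry, and let $\hat h$ be the heuristic after line 7. Since $u$ is not re-evaluated, $\hat h(u)\le\eta<\infty$.

Take an optimal path through $s_0,\dots,s_n=u$ and put $M=g^*(u)+\eta$. For every value $\eta'$ computed for $s_k$ before this iteration, monotonicity and then consistency give
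$$c_k+\eta'\;\le\; c_k+\hat h(s_k)\;\le\; c_n+\hat h(u)\;\le\; M.$$
Lemma 1 thus applies at the start of the iteration and yields $\gamma+\eta\le M$. Hence $g(u)\le\gamma\le g^*(u)$. Every finite $g$-value of $u$ is the cost of some path to $u$, so $g(u)=g^*(u)$ from now on, and lines 16–19 are never again executed for $u$. ∎

Consistency is used only along paths between two known states. The proof therefore also covers the *partially DYN-consistent* heuristics of Christen et al., for which the triangle inequality is required only along such paths.

## Applications

Lemma 1 constrains the heuristic on one path only. For static heuristics, it is known that admissibility along one optimal solution suffices (Dechter and Pearl 1985; Karpas and Domshlak 2012) and that bounded overestimation leads to bounded suboptimality. Both facts carry over to the dynamic case.

**Corollary 1.** *Let $\pi$ be an optimal solution and $w\ge1$. Suppose that in a run of DYN-A\*, every heuristic value computed for a state $s$ on $\pi$ is at most $w\,h^*(s)$. Then the run does not return "unsolvable", and any solution it returns costs at most $w\,c(\pi)$.*

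*Proof.* Repeat the proof of Theorem 1 with $M=w\,c(\pi)$. Condition (b) holds because $c_k+w\,h^*(s_k)\le w\,c(\pi)$. ∎

With $w=1$, a dynamic heuristic may thus overestimate or prune all states outside one fixed optimal solution, and any solution returned is still optimal.

## Conclusion

One lemma shows both that DYN-A\* returns only optimal solutions with a DYN-admissible heuristic, and that it never reopens states when it combines re-evaluation with a DYN-monotonic, DYN-consistent heuristic. Its proof examines one state, one entry, and one pop. Machine-checked optimality proofs exist for planners that use A\* with static heuristics (Pereira et al. 2026), and Lemma 1 may be a convenient starting point for extending them to dynamic ones.
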